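\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pre}{pre}

\title{The Price of Locality in Anytime Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a local stopping test can guarantee about a cluster hierarchy. Anytime methods, such as that of Arslan and Koditschek, edit a tree until every node passes a test involving a few nearby clusters. We consider all deterministic tests that see these clusters through summaries of bounded size. For $n$ points in $\R^m$, summaries of up to $n^{1-\epsilon}$ bits, and a tree allowed $\beta k$ clusters against an optimal $k$, the best achievable approximation ratio is $\Theta(\sqrt{m\log n}/\log\beta)$ over a wide range of parameters. This holds for $k$-center, $k$-median and the square root of $k$-means. Moreover, unless a summary is about as large as $k$ centers, some accepted tree explains almost none of the variance of data that $k$ centers explain almost entirely. Randomization removes the dependence on dimension. We give a random linkage for which the anytime procedure converges from any tree, in any order, within $O(n\log^2 n)$ moves, to a hierarchy with polylogarithmic guarantees for all $k$.
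\end{abstract}

\noindent\textbf{Keywords:} Anytime Algorithm, Homogeneity, Sufficient Statistics, Nearest Neighbor Interchange, Local Certification, Gaussian Isoperimetry

\section{Introduction}

A clustering of a large and changing dataset is expensive to rebuild, so one would like to repair it locally. Arslan and Koditschek \cite{AK} proposed a way to do this for hierarchies. They call a tree \emph{homogeneous} if any two siblings are at least as close to each other as either is to their parent's sibling. Starting from an arbitrary tree, they remove violations by small rearrangements, and they prove that this process stops for the standard linkages.

Two of their findings suggest that such a method might be both accurate and scalable. For single linkage, a homogeneous tree is a batch clustering tree, so the local test certifies a global property. For Ward's linkage and some forms of average linkage, the test needs only the size, mean and variance of each cluster. These findings concern different linkages, however. The test with a global guarantee reads entire clusters, and the inexpensive tests come with no such guarantee. This paper asks how far the two advantages can be combined, by any linkage or indeed any local test.

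\subsection{Contributions of The Paper}

We study \emph{local criteria}. Each node holds an $s$-bit summary, and a tree is accepted if the summaries pass a test at every node. The contents of the summaries and the running time of the test are unrestricted. We require only that every dataset have an accepted tree, as it must if a procedure that stops on acceptance is to terminate.

Our main result (Theorem~\ref{thm.main}) identifies the best approximation ratio that a local criterion can guarantee as
\[
\Theta\big(\sqrt{m\log n}\,/\log\beta\big),
\]
where $\beta$ is the factor of extra clusters granted to the tree. Summaries of $O(m\log^2 n)$ bits attain this ratio, and summaries of $n^{1-\epsilon}$ bits improve it by at most a constant factor. The loss is due to locality, since hierarchies with a constant ratio at every level always exist \cite{DL,LNRW,AR}. The key step in the lower bound is an isoperimetric inequality for finding a configuration of many points inside a Gaussian sample (Lemma~\ref{lem.thin}). We also show that every criterion with $o(km)$-bit summaries can miss $k$ evident clusters altogether (Theorem~\ref{thm.blind}).

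We then introduce the \emph{prefix linkage}. For it the procedure of \cite{AK}, without modification, converges in a near-linear number of moves to an outcome that does not depend on the initial tree or the order of moves (Theorem~\ref{thm.converge}). A randomized version uses $O(\log^2 n)$-bit summaries, absorbs an insertion in $O(\log^2 n)$ moves, and has polylogarithmic ratio and $\beta$ in every dimension (Theorem~\ref{thm.random}).

\subsection{A Brief Summary of Related Literature}

Trees of cluster summaries were popularized by BIRCH \cite{BIRCH}. PERCH \cite{PERCH} recovers separable data using rotations, with a guarantee that relies on exact nearest neighbors and tests on all points of a cluster. GRINCH \cite{GRINCH} adds non-local grafts. Jowhari \cite{Jowhari} proves that trees stable under interchanges earn a third of the optimal Moseley--Wang revenue, a guarantee that random trees also meet in expectation. Lower bounds are known for other restricted classes, such as incremental methods with bounded memory \cite{AD} and threshold trees \cite{DFMR}. We know of no earlier bound that covers all local tests on cluster trees.

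A local criterion is a proof labeling scheme \cite{KKP} whose network is the cluster tree, and gluing accepted instances is the standard source of lower bounds for such schemes \cite{GS}. Here the criterion is free to choose the tree, and hence which points lie on each side of every cut.

The closest geometric results concern sparse partitions, also called consistent hashing \cite{Jia,Filtser,Czumaj}. These are partitions of $\R^m$ into cells of unit diameter such that a set of diameter $1/\Gamma$ meets at most $e^{O(m/\Gamma)}\mathrm{poly}(m)$ cells. Filtser \cite{Filtser} shows that this is nearly optimal. Andoni and Razenshteyn \cite{AnR} bound data-dependent hashing with short descriptions. Our lower bound does not assume that the tree comes from a partition of space at all.

Our upper bounds reuse known tools: prefix hierarchies of randomly projected data \cite{CM}, counting the cells of a shifted grid near the optimal centers \cite{Indyk,BFLSY}, and ball carving \cite{AI,Czumaj}. What we add is a linkage that reaches these hierarchies from any tree, and a local certificate of their accuracy.

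\subsection{Organization of The Paper}

Section~\ref{sec.background} fixes notation and states the results we quote. Section~\ref{sec.local} defines local criteria and states the main theorem. Section~\ref{sec.lower} proves the lower bounds. Section~\ref{sec.upper} develops the prefix linkage and the matching upper bound. Section~\ref{sec.conclusion} lists what remains open.

\section{Background \& Notation}\label{sec.background}

\subsection{Datasets, Hierarchies, and Costs}

Let $m\le n$, $J=\{1,\dots,n\}$ and $X=\Z^m\cap[-n^2,n^2]^m$.\footnote{The grid lets us count bits. A larger polynomial range changes only constants.} A dataset is a tuple $\x=(x_i)_{i\in J}\in X^J$, and $\x|I$ is its restriction to $I\subseteq J$. Distances are Euclidean. A \emph{hierarchy} $\tau$ is a rooted binary tree with leaf set $J$. We identify a node with its \emph{cluster}, the set of leaves below it. A \emph{pruning} of $\tau$ is a partition of $J$ into clusters of $\tau$.

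For $p\in[1,\infty]$, the cost of a partition $\mathcal{Q}$ of $J$ is
\[
\min_{(z_I)}\Big(\frac1n\sum_{I\in\mathcal{Q}}\sum_{i\in I}\norm{x_i-z_I}^p\Big)^{1/p},\qquad z_I\in\R^m,
\]
with a maximum in place of the mean when $p=\infty$. It is nondecreasing in $p$. The values $p=1,2,\infty$ give $k$-median, the square root of $k$-means, and $k$-center. Let $\opt_p(\x,k)$ be the least cost of a partition into at most $k$ blocks, and $\cost_p(\x,\tau,t)$ the least cost of a pruning with at most $t$ blocks. The variance of $\x$ is $v(\x)=\opt_2(\x,1)^2$.

\begin{definition}
For a given $p$, a hierarchy $\tau$ is \emph{$(\alpha,\beta)$-accurate} for $\x$ if
\[
\cost_p(\x,\tau,\beta k)\le\alpha\opt_p(\x,k)\quad\text{for all }k\ge1.
\]
\end{definition}

\subsection{Homogeneity and Nearest Neighbor Interchange (NNI) Moves}

A \emph{linkage} assigns a symmetric value $\zeta(A,B)\ge0$ to disjoint sets of data points. Single, complete and average linkage take the minimum, maximum and mean of the distances between $A$ and $B$. Minimax linkage is $\min_{a\in A\cup B}\max_{b\in A\cup B}\norm{x_a-x_b}$. Ward's linkage is $|A||B|/(|A|+|B|)$ times the squared distance between the centroids.

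\begin{definition}[\cite{AK}]
A hierarchy is \emph{$\zeta$-homogeneous} if, whenever a cluster has children $A,B$ and sibling $C$,
\begin{equation}\label{eq.hom}
\zeta(A,B)\le\min\big(\zeta(A,C),\zeta(B,C)\big).
\end{equation}
\end{definition}

Table~\ref{tab.anytime} restates the anytime procedure of \cite{AK}, which is shown there to terminate for these five linkages. As in that paper, $H(\tau)$ denotes the sum, over interior nodes, of the linkage between the two children.

\begin{table}[ht]
\caption{The Anytime Procedure of \cite{AK}}\label{tab.anytime}
\centering
\begin{tabular}{|p{0.9\textwidth}|}
\hline
Start from any hierarchy. While some triple $A,B,C$ violates \eqref{eq.hom}:
\begin{enumerate}
\item Pick any such triple, named so that $\zeta(B,C)\le\zeta(A,C)$.
\item Perform the NNI move that replaces the cluster $A\cup B$ by $B\cup C$.
\end{enumerate}\\
\hline
\end{tabular}
\end{table}

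\subsection{Gaussian Measure \& Random Projections}

We write $\gamma$ for the standard Gaussian measure in any dimension. Talagrand's transportation inequality \cite{Talagrand}, applied to $\gamma$ conditioned on a Borel set $E$, gives
\begin{equation}\label{eq.talagrand}
\int\dist(w,E)^2\,d\gamma(w)\le2\ln\big(1/\gamma(E)\big).
\end{equation}

The Gaussian isoperimetric inequality \cite{Borell,ST} says that a set with the same measure as the half-line $(a,\infty)$ has boundary measure at least $e^{-a^2/2}/\sqrt{2\pi}$. This is at least $a$ times its measure. Also $\gamma((h,\infty))\ge e^{-h^2}$ for $h\ge2$. Applying these facts to level sets through the co-area formula, we obtain, for $h\ge2$ and Lipschitz $g\ge0$,
\begin{equation}\label{eq.iso}
\gamma\{g>0\}\le e^{-h^2}\quad\Longrightarrow\quad\int g\,d\gamma\le\frac1h\int\norm{\nabla g}\,d\gamma.
\end{equation}

Finally, let $q=\lceil72\ln n\rceil$ and let $S$ be a $q\times m$ matrix of independent uniform signs. For a fixed dataset, with probability at least $1-1/n$ \cite{Achlioptas},
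\begin{equation}\label{eq.jl}
\tfrac q2\norm{x_i-x_j}^2\le\norm{Sx_i-Sx_j}^2\le\tfrac{3q}2\norm{x_i-x_j}^2\quad\text{for all }i,j.
\end{equation}
If $m\ge\ln n$, the operator norm satisfies $\norm S\le C_1\sqrt m$ with probability at least $1/2$, for an absolute constant $C_1$ \cite[Theorem 4.4.5]{Vershynin}.

\section{Local Criteria}\label{sec.local}

Apart from single linkage, the familiar linkages have poor fixed points even on a line:

\begin{proposition}\label{prop.line}
Let $\x=(0,1,-1,2,-2,\dots)$, and let $\tau$ have the clusters $\{1,\dots,t\}$ for $t\le n$. Then $\tau$ is homogeneous for complete, average, minimax and Ward's linkages. Yet $\cost_p(\x,\tau,n/2)=\Omega(n)$, while $\opt_p(\x,k)\le n/k$.
\end{proposition}
\begin{proof}
The triples to check are $A=\{1,\dots,t-1\}$, $B=\{t\}$, $C=\{t+1\}$. The points of $A$ are $t-1$ consecutive integers, and $x_t,x_{t+1}$ are the two integers adjacent to them. By symmetry $\zeta(A,B)=\zeta(A,C)$. For the first three linkages, $\zeta(A,B)\le t-1<t=\zeta(B,C)$. For Ward's, $\zeta(A,B)<t^2/4<\zeta(B,C)$. A pruning with at most $n/2$ blocks has a block of more than $n/2$ distinct integers, whereas $k$ intervals of nearly equal length cost at most $n/k$.
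\end{proof}

One might hope to exclude such trees with a better linkage, richer statistics or a wider neighborhood. The following definition covers all three:

\begin{definition}[Local Criterion]
An \emph{$s$-bit local criterion}, for given $n$ and $m$, consists of three sets
\[
T_{\rm leaf}\subseteq X\times\Sigma,\qquad T_{\rm node}\subseteq\Sigma^3,\qquad T_{\rm root}\subseteq\Sigma,\qquad\text{where }\Sigma=\{0,1\}^s.
\]
It \emph{accepts} $\tau$ for $\x$ if the nodes can be given summaries $\sigma_I\in\Sigma$ such that $(x_i,\sigma_{\{i\}})\in T_{\rm leaf}$ for every $i$, $(\sigma_{A\cup B},\sigma_A,\sigma_B)\in T_{\rm node}$ for all siblings $A,B$, and $\sigma_J\in T_{\rm root}$. It is \emph{complete} if it accepts some hierarchy for every dataset.
\end{definition}

\begin{proposition}\label{prop.stat}
Suppose $\zeta(A,B)$ is a function of $s$-bit statistics of the points in $A$ and in $B$, and these statistics determine that of $A\cup B$. Then $\zeta$-homogeneity is a $(3s+1)$-bit local criterion. It is complete if the procedure of Table~\ref{tab.anytime} always terminates.
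\end{proposition}
\begin{proof}
Let a node's summary hold its own statistic, those of its children, and a flag for leaves. The leaf and node tests check consistency, which forces all statistics to be correct. The node test also sees the statistics of the grandchildren, so it can check \eqref{eq.hom}. A terminal tree is accepted.
\end{proof}

Sizes, means, variances and bounding boxes take $O(m\log n)$ bits. Covariance matrices take $O(m^2\log n)$ bits, and $R$ representative points take $O(Rm\log n)$. A test that inspects all nodes within tree distance $\rho$ fits the definition after multiplying $s$ by $O(2^\rho)$. Summaries may also carry information sent down from the root or left by earlier computation.

Let $\alpha^*_p(s,\beta)$ be the infimum of those $\alpha$ for which some complete $s$-bit local criterion accepts only $(\alpha,\beta)$-accurate hierarchies. This \emph{price of locality} is given by:

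\begin{theorem}\label{thm.main}
There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1)$, let $n$ be large enough in terms of $\epsilon$, and suppose that
\[
m\ge C\ln n,\qquad Cm\ln^2n\le s\le n^{1-\epsilon},\qquad e^{C(\ln\ln n)^2}\le\beta\le n^{\epsilon/5}.
\]
Then, for every $p\in[1,\infty]$,
\[
\frac{\sqrt\epsilon}{144}\cdot\frac{\sqrt{m\ln n}}{\ln\beta}\ \le\ \alpha_p^*(s,\beta)\ \le\ C\,\frac{\sqrt{m\ln n}}{\ln\beta}.
\]
\end{theorem}

The two inequalities are Theorems~\ref{thm.lower} and~\ref{thm.upper}. The lower one also holds for all smaller $s$ and down to $\beta=2$.

\section{Limits of Local Criteria}\label{sec.lower}

A complete criterion must accept some tree for Gaussian noise. We cut accepted trees into pieces, and then reassemble pieces taken from different samples so that the new dataset has tight clusters. Each piece still looks like noise, so no test notices.

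In this section we rescale $X$ by $1/m$. For $w\in\R^m$, let $[w]$ be a nearest point of $\frac1m\Z^m$, so that $\norm{[w]-w}\le1/(2\sqrt m)$. Tuples are rounded point by point.

\subsection{Cutting and Pasting}

Given families $F_j\subseteq X^{b_j}$, $1\le j\le K$, each closed under reordering, call $\x$ \emph{pasted} if $J$ has a partition $J_1,\dots,J_K$ with $\x|J_j\in F_j$ for every $j$.

\begin{lemma}\label{lem.paste}
For $0<\delta\le1/2$ there is a constant $C_\delta$ with the following property. Let $n\ge8$, $m\ge C_\delta\ln n$ and $2\le b\le n$, and fix a complete $s$-bit local criterion. There are $K\le3n/b$ nonempty families as above, with $1\le b_j\le b$ and $\sum_jb_j=n$, such that:
\begin{enumerate}
\item[(i)] The set $E=\{\w\in(\R^m)^J:[\w]\text{ is pasted}\}$ satisfies
\[
\ln\big(1/\gamma(E)\big)\le\Lambda:=(3n/b)(s+3\ln n).
\]
\item[(ii)] Every pasted $\x$ has $v(\x)\le(1+\delta)m$, and has an accepted hierarchy $\tau$ such that, for all $t\ge1$,
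\[
\cost_1(\x,\tau,t)\ge\frac{\sqrt m}2\Big(1-\frac{t+K}n\Big),\qquad
\cost_2(\x,\tau,t)^2\ge(1-\delta)m\Big(1-\frac{t+K}n\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Call a tuple \emph{generic} if its points have squared norms at most $(1+\delta)m$ and pairwise squared distances at least $2(1-\delta)m$. By chi-square tail bounds and a union bound, $n$ rounded independent Gaussian points are generic with probability at least $1/2$ when $C_\delta$ is large. Such points lie in $X$. For each generic dataset, fix an accepted hierarchy and its summaries.

Cut this hierarchy as follows. Repeatedly find a lowest node with more than $b/2$ remaining leaves below it, and remove what remains of its subtree as one \emph{piece}. Any nodes left at the end form a last piece. Each piece is connected and has at most $b$ leaves, and there are at most $2n/b+1\le3n/b$ pieces. Number them. The \emph{type} of the dataset records three things for each piece: its number of leaves, the summary at its top node, and which piece (if any) contains the parent of that node.

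There are at most $2(4n^22^s)^{3n/b}$ types. Hence, for some type, the rounded sample is generic and of that type with probability at least $\frac14(4n^22^s)^{-3n/b}\ge e^{-\Lambda}$. Fix this type. For each piece $j$ that has leaves, let $F_j$ consist of all tuples that occur, in any order, as the points of piece $j$ in a generic dataset of this type. This gives (i).

Now let $\x$ be pasted. For each $j$, take piece $j$ with its summaries from a dataset of the fixed type in which its points are $\x|J_j$. Take the leafless pieces from any dataset of that type. Join the pieces as the type prescribes. The summary at each top node is fixed by the type, so every test in the resulting hierarchy $\tau$ was already passed in one of the original hierarchies. Thus $\tau$ is accepted. The bound on norms gives $v(\x)\le(1+\delta)m$.

Consider a pruning with at most $t$ blocks. If a block $I$ meets $J_j$ and the node $I$ is not in piece $j$, then that whole piece lies below $I$, so $J_j\subseteq I$. Therefore at most $t+K$ of the sets $I\cap J_j$ are nonempty, and their sizes $u$ satisfy $\sum(u-1)\ge n-t-K$. Each of these sets is generic. For any center, at least $u-1$ of its points are at distance at least $\sqrt m/2$. Its sum of squared distances to any center is at least $\frac1u\binom u2\cdot2(1-\delta)m=(u-1)(1-\delta)m$. Summing over the sets proves (ii).
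\end{proof}

A first consequence is that a criterion needs about as many bits as $k$ centers occupy in order to notice $k$ clusters:

\begin{theorem}\label{thm.blind}
For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds whenever $\ln n\le cm$, $1/c\le k\le n$ and $s\le ckm$. Every complete $s$-bit local criterion accepts a hierarchy $\tau$ for some dataset $\x$ with $v(\x)>0$,
\[
\opt_2(\x,k)^2\le\epsilon\,v(\x),\qquad\text{and}\qquad
\cost_2(\x,\tau,t)^2\ge(1-\epsilon-t/n)\,v(\x)\quad\text{for all }t\ge1.
\]
\end{theorem}
\begin{proof}
Let $\delta=\epsilon/4$ and $c=\min(\epsilon/108,1/C_\delta)$, and apply Lemma~\ref{lem.paste} with $b=k$. Then $K\le\delta n$ and $\Lambda\le12cnm$. By (ii), every pasted $\x$ satisfies the second inequality. Taking $t=1$ in (ii) also gives $v(\x)\ge m/3$.

Let $E_j\subseteq(\R^m)^{b_j}$ be the set of tuples that round into $F_j$. The set $E$ is a union of at most $K^n$ sets of measure $\prod_j\gamma(E_j)$, one for each partition of $J$. So
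\[
\sum_j\ln\big(1/\gamma(E_j)\big)\le\Lambda+n\ln K\le13cnm.
\]
Draw independent Gaussian points $z_1,\dots,z_k$, and use the same points for every $j$. By \eqref{eq.talagrand},
\[
\E\sum_j\dist\big((z_1,\dots,z_{b_j}),E_j\big)^2\le26cnm.
\]
Fix points for which the sum is at most this bound, and paste together the members of $F_j$ nearest to $(z_1,\dots,z_{b_j})$. With the $z_i$ as centers,
\[
\opt_2(\x,k)\le\sqrt{26cm}+1/(2\sqrt m)\le6\sqrt{cm}.
\]
Hence $\opt_2(\x,k)^2\le108c\,v(\x)\le\epsilon\,v(\x)$.
\end{proof}

\subsection{Thinning a Gaussian Sample}

The preceding proof moves a typical point by about $\sqrt{\ln K}$, because it fixes in advance which center each point must approach. For the sharp bound we let each piece choose among many more centers than it has points.

Let $F\subseteq(\R^m)^b$ be finite and nonempty, let $h\ge2$ and $Q\ge1$, and put $\psi(u)=\min(e^{hu},Q)$. For a tuple $\w=(w_1,\dots,w_t)$ with $t\ge b$, define
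\begin{equation}\label{eq.phi}
\Phi(\w)=\min_{f\in F}\ \min_\nu\ \sum_{i=1}^b\psi\big(\norm{f_i-w_{\nu(i)}}\big),
\end{equation}
where $\nu$ ranges over injections from $\{1,\dots,b\}$ to $\{1,\dots,t\}$. This is the penalty for finding an approximate member of $F$ in $\w$. It is symmetric, Lipschitz and at most $bQ$, and adding a point cannot increase it. Let $\phi_t$ be its mean over $t$ independent Gaussian points. Whatever $F$ may be, this mean grows slowly as the sample shrinks:

\begin{lemma}\label{lem.thin}
If $2b\le k\le n$, then
\[
\phi_k\le\frac nk\,\phi_n+2n^2Q\exp\Big(-\frac{k\,e^{-h^2}}{16b}\Big).
\]
\end{lemma}
\begin{proof}
Fix $t$ with $k\le t<n$, and let $\w$ consist of $t$ independent Gaussian points. The gain from one more point $y$ is
\[
g_\w(y)=\Phi(\w)-\Phi(\w,y)\ge0.
\]
Put $\mu(\w)=\gamma\{g_\w>0\}$ and $\eta=\exp(-ke^{-h^2}/(16b))$. We first show that
\begin{equation}\label{eq.tail}
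\Pr\big[\mu(\w)>e^{-h^2}\big]\le3\eta.
\end{equation}

Let $R$ be a uniformly random set of $\lfloor t/(2b)\rfloor\ge k/(4b)$ indices, independent of $\w$. Let $\w'$ be $\w$ with these points removed, and set
\[
\mu_R(\w)=\gamma\{y:\Phi(\w',y)<\Phi(\w)\}\le\mu(\w).
\]
If $g_\w(y)>0$, a minimizer for $\Phi(\w,y)$ uses fewer than $b$ points of $\w$, and $R$ misses all of them with probability at least $1/2$. Hence $\E_R\,\mu_R(\w)\ge\mu(\w)/2$. Since $\mu_R\le\mu$, it follows that $\mu_R(\w)\ge\mu(\w)/4$ with probability at least $1/3$ over $R$. So the left side of \eqref{eq.tail} is at most $3\Pr[\mu_R(\w)>e^{-h^2}/4]$.

Condition on $R$ and $\w'$, and write $u(y)=\Phi(\w',y)$. For every $l\in R$ we have $\Phi(\w)\le u(w_l)$, and therefore
\[
\mu_R(\w)\le\gamma\{y:u(y)<u(w_l)\}.
\]
The right sides are independent for different $l$, and each is stochastically dominated by a uniform variable on $[0,1]$. They all exceed $e^{-h^2}/4$ with probability at most $(1-e^{-h^2}/4)^{|R|}\le\eta$. This proves \eqref{eq.tail}.

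Next consider $\Phi$ on $(t+1)$-tuples, at a point of differentiability, with a minimizer $(f,\nu)$. Keeping $(f,\nu)$ fixed bounds $\Phi$ from above nearby, and $\psi(a+a')\le e^{ha'}\psi(a)$ for $a,a'\ge0$. So the gradient with respect to the point $\nu(i)$ has norm at most $h$ times the $i$-th term of \eqref{eq.phi}, and the gradient with respect to an unused point is zero. Thus $\sum_l\norm{\nabla_l\Phi}\le h\Phi$ almost everywhere. By symmetry,
\begin{equation}\label{eq.grad}
\E\norm{\nabla_{t+1}\Phi}\le\frac{h\,\phi_{t+1}}{t+1}.
\end{equation}

Apply \eqref{eq.iso} to $g_\w$ when $\mu(\w)\le e^{-h^2}$, and use $g_\w\le bQ$ otherwise. With \eqref{eq.tail} and \eqref{eq.grad}, this gives
\[
\phi_t-\phi_{t+1}=\E\int g_\w\,d\gamma\le\frac{\phi_{t+1}}{t+1}+3bQ\eta.
\]
Hence $t\phi_t\le(t+1)\phi_{t+1}+3nbQ\eta$. Summing over $t$ yields $k\phi_k\le n\phi_n+3n^2bQ\eta$, and the claim follows since $b\le k/2$.
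\end{proof}

\subsection{Proof of the Lower Bound}

\begin{theorem}\label{thm.lower}
Let $\epsilon\in(0,1)$, let $n$ be large enough in terms of $\epsilon$, and suppose that $m\ge C_{1/2}\ln n$, $s\le n^{1-\epsilon}$ and $2\le\beta\le n^{\epsilon/5}$. Every complete $s$-bit local criterion accepts a hierarchy $\tau$ for some dataset $\x$ such that, for some $k\le n/(2\beta)$,
\[
\opt_\infty(\x,k)\le\frac{18\ln\beta}{\sqrt{\epsilon\ln n}}\qquad\text{and}\qquad\cost_1(\x,\tau,n/2)\ge\frac{\sqrt m}8.
\]
In particular, $\alpha_p^*(s,\beta)\ge\sqrt{\epsilon m\ln n}/(144\ln\beta)$ for every $p$.
\end{theorem}
\begin{proof}
We may assume $C_{1/2}\ge1$. Set
\[
b=\lceil n^{1-\epsilon/2}\rceil,\qquad k_0=\lfloor n/(4\beta)\rfloor,\qquad h=\tfrac12\sqrt{\epsilon\ln n},\qquad Q=4(n/k_0)^2.
\]
For large $n$ we have $2\le h\le\sqrt m$, $k_0\ge n/(5\beta)\ge2b$ and $Q\le100\beta^2$. Apply Lemma~\ref{lem.paste} with $\delta=1/2$. Then $K\le3n^{\epsilon/2}\le n/4$ and $\Lambda=O(n^{1-\epsilon/2}\ln n)$, so $h^2Q\Lambda=o(n)$. Let $\Phi_j$ be the function \eqref{eq.phi} for the family $F_j$.

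First consider a Gaussian sample $\w$ of $n$ points. Treating the cases $u\le1/(2h)$ and $u>1/(2h)$ separately shows that
\[
\psi\big(u+1/(2\sqrt m)\big)\le e+4h^2Qu^2.
\]
For any $\w'\in E$, the tuple $[\w']$ splits into members of the $F_j$. Matching each $[w_i']$ with $w_i$, and taking the infimum over $\w'$, gives
\[
\sum_j\Phi_j(\w)\le en+4h^2Q\dist(\w,E)^2.
\]
By \eqref{eq.talagrand}, the mean of the left side is at most $en+8h^2Q\Lambda\le3n$.

Now apply Lemma~\ref{lem.thin} to each $F_j$, with $k_0$ points. Since $k_0e^{-h^2}/(16b_j)\ge n^{\epsilon/20}/160$, the error terms sum to at most $1$. So there is a tuple $\mathbf z$ of $k_0$ points with
\[
\sum_j\Phi_j(\mathbf z)\le3n^2/k_0+1\le Qk_0.
\]
Paste the minimizing members of the $F_j$ into a dataset $\x$. At most $k_0$ of its points pay the penalty $Q$. Every other point is within $(\ln Q)/h\le9(\ln\beta)/h$ of a point of $\mathbf z$. Giving each exceptional point its own center proves the first inequality with $k=2k_0$. The second is Lemma~\ref{lem.paste}(ii). The last statement follows because $\beta k\le n/2$ and cost is nondecreasing in $p$.
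\end{proof}

For a linkage as in Proposition~\ref{prop.stat}, the hierarchies of Theorems~\ref{thm.blind} and~\ref{thm.lower} are homogeneous. Started at one of them, the anytime procedure makes no move.

\section{Anytime Prefix Clustering}\label{sec.upper}

We return to the integer grid. Suppose each point of $X$ has a \emph{code} in $\{0,1\}^\ell$. The statistic of a cluster $I$ is the longest common prefix $\pre(I)$ of its codes, which is determined by the statistics of its children. Two strings \emph{diverge} if neither is a prefix of the other.

\begin{definition}[Prefix Linkage]
Let $\iota(A,B)$ be $1$ if $\pre(A)$ and $\pre(B)$ diverge, and $0$ otherwise. Define
\[
\zeta_P(A,B)=3\big(\ell-|\pre(A\cup B)|\big)+\iota(A,B).
\]
\end{definition}

Call an interior node \emph{sorted} if the prefixes of its children diverge or are the same full code. A \emph{trie} is a hierarchy whose interior nodes are all sorted.

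Let $I_u$ be the set of indices whose code begins with the string $u$. In a trie, every nonempty $I_u$ is a cluster. Indeed, if a cluster $I$ strictly contains $I_u$, then $\pre(I)$ is a proper prefix of $u$. The children of $I$ then diverge at the next bit, so one of them contains $I_u$, and we can descend from the root until we reach $I_u$. The sets $I_u$ already form a binary hierarchy on the distinct codes. Hence the trie is unique up to the arrangement of points with equal codes.

\subsection{Proof of Convergence}

\begin{theorem}\label{thm.converge}
A hierarchy is $\zeta_P$-homogeneous if and only if it is a trie. Each move of Table~\ref{tab.anytime} decreases $H$ by at least $1$. Consequently the procedure reaches a trie within $(3\ell+1)(n-1)$ moves, from any hierarchy and in any order.
\end{theorem}
\begin{proof}
Let $P$ have children $A,B$ and sibling $C$ in a trie. If $P\cup C$ has a single code, all terms of \eqref{eq.hom} vanish. Otherwise $\pre(A\cup C)=\pre(B\cup C)$ is shorter than $\pre(P)$, and \eqref{eq.hom} holds.

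Conversely, take a lowest unsorted node, and name its children $P,C$ so that $\pre(P)$ is a prefix of $\pre(C)$. Then $|\pre(P)|<\ell$. So $P$ is an interior node, it is sorted, and its children satisfy $\iota(A,B)=1$. If $\pre(C)=\pre(P)$, then $\zeta_P(A,C)=\zeta_P(A,B)-1$. Otherwise $\pre(C)$ agrees with one child, say $A$, in the next bit, and $\zeta_P(A,C)\le\zeta_P(A,B)-3$. In both cases \eqref{eq.hom} fails.

A move has $\zeta_P(B,C)<\zeta_P(A,B)$, and it changes $H$ by
\[
\big[\zeta_P(B,C)-\zeta_P(A,B)\big]+\big[\iota(B\cup C,A)-\iota(A\cup B,C)\big].
\]
If $\pre(B\cup C)$ is longer than $\pre(A\cup B)$, the first bracket is at most $-2$ and the second is at most $1$. Otherwise the two prefixes have equal length, and the first bracket is $-1$. Both are prefixes of $\pre(B)$, so they coincide. Then $\pre(B\cup C)$ is a prefix of $\pre(A)$, and the second bracket is at most $0$. Finally, $0\le H\le(3\ell+1)(n-1)$.
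\end{proof}

\subsection{Accuracy}

We build codes from partitions $\mathcal P_0,\dots,\mathcal P_L$ of $X$, each refining the next, with $\mathcal P_L=\{X\}$. Each cell below level $L$ has an $a$-bit name that distinguishes it within its parent cell. The code of a point lists the names of its cells from level $L-1$ down to level $0$, so $\ell=aL$.

Fix a dataset, $p$ and $k$. Replace each center of an optimal $k$-clustering by a nearest data point, and call the resulting set $Z_k$. By the triangle inequality, this at most doubles each point's distance to its center. For $\theta>0$ and $j<L$, \emph{mark} a cell of level $j$ if it contains a data point within $\theta2^j$ of $Z_k$. Accuracy reduces to counting marked cells:

\begin{lemma}\label{lem.mark}
Suppose that data points in a common cell of level $j$ are within $\lambda2^j$ of each other, and are equal if $j=0$. If $N$ cells are marked, every trie $\tau$ satisfies
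\[
\cost_p(\x,\tau,1+aN)\le(4\lambda/\theta)\opt_p(\x,k).
\]
\end{lemma}
\begin{proof}
The data in a marked cell form a cluster $I_u$. Split every cluster that strictly contains one of these, and prune to the maximal unsplit clusters. The split clusters have distinct prefixes, each a proper prefix of some such $u$. The parent of a marked cell is marked or is $X$, so there are at most $aN$ of these prefixes. Thus the pruning has at most $1+aN$ blocks.

Let $d=\dist(x_i,Z_k)$. Let $j$ be the least level with $d\le\theta2^j$, or $j=L$ if there is none. The level $j$ cell of $x_i$ is marked or is $X$, so it contains the block of $x_i$. This block has diameter $0$ if $j=0$, and at most $\lambda2^j\le2\lambda d/\theta$ otherwise. Using any point of each block as its center proves the claim.
\end{proof}

\begin{table}[ht]
\caption{A Random Code of $O(\log^2n)$ Bits}\label{tab.code}
\centering
\begin{tabular}{|p{0.9\textwidth}|}
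\hline
Let $q=\lceil72\ln n\rceil$, and let $L$ be the least integer with $2^{L-1}>2n^3$.
\begin{enumerate}
\item Draw, once, a $q\times m$ sign matrix $S$ and a uniform shift $\xi\in\{0,\dots,2^{L-1}-1\}^q$.
\item Map $x\in X$ to $y=Sx+(n^3,\dots,n^3)+\xi\in\{0,\dots,2^L-1\}^q$.
\item Interleave the binary digits of the coordinates of $y$, most significant first.
\end{enumerate}\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm.random}
Fix $p$ and a dataset with $n\ge200$, and draw the code of Table~\ref{tab.code}. The anytime procedure for $\zeta_P$ always stops within $O(n\log^2n)$ moves. With probability at least $0.99$, every homogeneous hierarchy is $\big(O(\log^{3/2}n),O(\log^3n)\big)$-accurate.
\end{theorem}
\begin{proof}
The bound on moves is Theorem~\ref{thm.converge}. The cells of level $j$ are the level sets of $\lfloor y/2^j\rfloor$, and $a=q$. Except with probability $1/200$, \eqref{eq.jl} holds. Then Lemma~\ref{lem.mark} applies with $\lambda=\sqrt2$.

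Take $\theta=1/(2q^{3/2})$. Under \eqref{eq.jl}, the grid cube of each marked cell of level $j$ meets a cube of half-side $2^j/q$ around the image of a point of $Z_k$. Over the random shift, such a cube meets at most $(1+2/q)^q\le e^2$ grid cubes in expectation. So the number of marked cells is bounded by a random variable $N_k$ with $\E N_k\le e^2kL$.

Apply Markov's inequality to $\sum_kN_k/k$, summed over the powers of two below $2n$. Except with probability $1/200$, all of these $k$ have $N_k=O(kL\log n)$. Rounding any $k\le n$ up to a power of two and applying Lemma~\ref{lem.mark} finishes the proof.
\end{proof}

Once its coins are fixed, this linkage is subject to Theorem~\ref{thm.lower}. It is therefore essential that the data do not depend on the coins. The initial tree and the order of moves may depend on them.

\subsection{An Optimal Local Criterion}

To match the lower bound we need rounder cells than those of a grid. Appendix~\ref{app.nested} proves:

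\begin{lemma}\label{lem.nested}
Let $n$ be large, $q=\lceil72\ln n\rceil$, $L=\lceil4\log_2n\rceil$ and $U=\Z^q\cap[-n^3,n^3]^q$. There are partitions $\mathcal P_0,\dots,\mathcal P_L$ of $U$, each refining the next, with $\mathcal P_0$ the singletons and $\mathcal P_L=\{U\}$, such that:
\begin{enumerate}
\item[(i)] every cell of $\mathcal P_j$ has diameter at most $2^{j+2}$;
\item[(ii)] for $y\in U$ and $0<\kappa\le1/4$, the ball $B(y,\kappa2^j)$ meets at most $\exp\big(12q\kappa+O((\ln\ln n)^2)\big)$ cells of $\mathcal P_j$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm.upper}
There is an absolute constant $C$ such that the following holds for $n\ge C$, $m\ge\ln n$ and $e^{C(\ln\ln n)^2}\le\beta\le n$. Some complete local criterion with at most $Cm\ln^2n$ bits accepts only hierarchies that are $(C\sqrt{m\ln n}/\ln\beta,\ \beta)$-accurate for every $p$.
\end{theorem}
\begin{proof}
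Fix the partitions of Lemma~\ref{lem.nested}, and name each cell by one of its points, using $a=O(\log^2n)$ bits. Any $q\times m$ sign matrix $S$ maps $X$ into $U$, and so defines partitions of $X$ and a code. A summary consists of a sign matrix $S$, a string of length at most $aL$, and points $r_0,\dots,r_L\in X$. This takes $O(m\log^2n)$ bits. There is no root test, and the other tests are as follows.
\begin{itemize}
\item At a leaf with point $x$: the matrix satisfies $\norm S\le C_1\sqrt m$, the string is the code of $x$, $r_0=x$, and $\norm{x-r_j}\le2^{j+3}/\sqrt q$ for all $j$.
\item At an interior node: the three matrices agree. The children's strings diverge or are the same full code, and the parent's string is their longest common prefix. The three points $r_j$ agree for each $j$ such that the parent's string has length at least $a(L-j)$.
\end{itemize}

For completeness, choose $S$ satisfying both \eqref{eq.jl} and $\norm S\le C_1\sqrt m$, and take a trie with its true prefixes. Pick one data point in each occupied cell of level $j$, and use it as $r_j$ at every node whose cluster lies in that cell. The remaining $r_j$ are arbitrary. The leaf tests hold by \eqref{eq.jl} and Lemma~\ref{lem.nested}(i).

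Now let $\tau$ be any accepted hierarchy. All nodes share one matrix $S$, the strings are the true prefixes, and $\tau$ is a trie. The leaves in a cell of level $j$ form a subtree throughout which $r_j$ is constant. So Lemma~\ref{lem.mark} applies with $\lambda=16/\sqrt q$. Take
\[
\kappa=\frac{\ln\beta}{24q}\le\frac14,\qquad\theta=\frac{\kappa}{C_1\sqrt m}.
\]
The matrix $S$ maps $B(z,\theta2^j)$ into $B(Sz,\kappa2^j)$. By Lemma~\ref{lem.nested}(ii), the number of marked cells is at most $N=kL\sqrt\beta\,e^{O((\ln\ln n)^2)}$. For large $C$ we get $1+aN\le\beta k$. Finally, $4\lambda/\theta=O(\sqrt{mq}/\ln\beta)$.
\end{proof}

\subsection{A Brief Discussion of Computational Properties}

A code of Table~\ref{tab.code} takes $O(m\log n+\log^2n)$ arithmetic operations to compute. A move replaces one cluster, so it changes one prefix and a bounded number of tests. If a list of violated tests is maintained, each move costs $O(1)$ operations on strings of $O(\log^2n)$ bits. The whole procedure therefore runs in $O(nm\log n+n\log^4n)$ time. Moves in disjoint neighborhoods commute and may run concurrently. Theorem~\ref{thm.upper}, by contrast, concerns only the size of summaries, and we make no efficiency claim for its partitions.

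\subsection{Application: Incremental Clustering}

Fix the code, with $n$ an upper bound on the size of the dataset. Updates are then inexpensive:

\begin{proposition}
Join tries with $n_1\ge n_2$ leaves under a new root. The anytime procedure for $\zeta_P$ then stops within $(3\ell+1)n_2$ moves. In particular, an insertion takes at most $3\ell+1$ moves. A deletion takes none.
\end{proposition}
\begin{proof}
For a trie, $H$ is the sum of $3(\ell-|u|)+1$ over the strings $u$ for which both $I_{u0}$ and $I_{u1}$ are nonempty. It cannot decrease when points are added. The joined tree exceeds the larger trie in $H$ by at most $(3\ell+1)n_2$, so Theorem~\ref{thm.converge} gives the bound. Removing a leaf and suppressing its parent keeps every remaining node sorted.
\end{proof}

\section{Conclusions}\label{sec.conclusion}

We have determined, up to a constant factor, the accuracy that a deterministic local test on cluster summaries can enforce (Theorem~\ref{thm.main}). It deteriorates with the dimension, and enlarging the summaries from $O(m\log^2n)$ to $n^{1-\epsilon}$ bits does not help. A random linkage avoids this loss, and makes the procedure of \cite{AK} fast, independent of the order of moves, and provably accurate (Theorems~\ref{thm.converge} and~\ref{thm.random}).

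Three questions remain. The lower bound holds down to $\beta=2$, but our matching criterion needs $\beta\ge e^{C(\ln\ln n)^2}$. We prove no lower bound for randomized criteria. Finally, our lower bounds concern the worst accepted tree, which is the relevant measure for a method that must work from an arbitrary initial hierarchy. They do not say how often a random start, or a particular insertion rule, ends at such a tree.

\begin{thebibliography}{99}\small
\bibitem{Achlioptas} D. Achlioptas. Database-friendly random projections: Johnson--Lindenstrauss with binary coins. \emph{J. Comput. Syst. Sci.}, 66, 2003.
\bibitem{AD} M. Ackerman and S. Dasgupta. Incremental clustering: The case for extra clusters. In \emph{NIPS}, 2014.
\bibitem{AI} A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In \emph{FOCS}, 2006.
\bibitem{AnR} A. Andoni and I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. In \emph{SoCG}, 2016.
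\bibitem{AK} O. Arslan and D. E. Koditschek. Anytime hierarchical clustering. arXiv:1404.3439, 2014.
\bibitem{AR} A. Arutyunova and H. R\"oglin. The price of hierarchical clustering. \emph{Algorithmica}, 87, 2025.
\bibitem{Borell} C. Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30, 1975.
\bibitem{BFLSY} V. Braverman, G. Frahling, H. Lang, C. Sohler, and L. F. Yang. Clustering high dimensional dynamic data streams. In \emph{ICML}, 2017.
\bibitem{CM} P. Contreras and F. Murtagh. Fast, linear time hierarchical clustering using the Baire metric. arXiv:1106.2229, 2011.
\bibitem{Czumaj} A. Czumaj, A. Filtser, S. H.-C. Jiang, R. Krauthgamer, P. Vesel\'y, and M. Yang. Streaming facility location in high dimension via geometric hashing. arXiv:2204.02095, 2022.
\bibitem{DFMR} S. Dasgupta, N. Frost, M. Moshkovitz, and C. Rashtchian. Explainable $k$-means and $k$-medians clustering. arXiv:2002.12538, 2020.
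\bibitem{DL} S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. \emph{J. Comput. Syst. Sci.}, 70, 2005.
\bibitem{Filtser} A. Filtser. Scattering and sparse partitions, and their applications. In \emph{ICALP}, 2020.
\bibitem{GS} M. G\"o\"os and J. Suomela. Locally checkable proofs in distributed computing. \emph{Theory of Computing}, 12, 2016.
\bibitem{Indyk} P. Indyk. Algorithms for dynamic geometric problems over data streams. In \emph{STOC}, 2004.
\bibitem{Jia} L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. In \emph{STOC}, 2005.
\bibitem{Jowhari} H. Jowhari. Hierarchical clustering via local search. arXiv:2405.15983, 2024.
\bibitem{PERCH} A. Kobren, N. Monath, A. Krishnamurthy, and A. McCallum. An online hierarchical algorithm for extreme clustering. arXiv:1704.01858, 2017.
\bibitem{KKP} A. Korman, S. Kutten, and D. Peleg. Proof labeling schemes. \emph{Distributed Computing}, 22, 2010.
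\bibitem{LNRW} G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. \emph{SIAM J. Comput.}, 39, 2010.
\bibitem{GRINCH} N. Monath, A. Kobren, A. Krishnamurthy, M. Glass, and A. McCallum. Scalable hierarchical clustering with tree grafting. In \emph{KDD}, 2019.
\bibitem{ST} V. N. Sudakov and B. S. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. \emph{J. Soviet Math.}, 9, 1978.
\bibitem{Talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{BIRCH} T. Zhang, R. Ramakrishnan, and M. Livny. BIRCH: An efficient data clustering method for very large databases. In \emph{SIGMOD}, 1996.
\end{thebibliography}

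\appendix
\section{Nested Ball Carving}\label{app.nested}

At a single scale, the construction below is that of \cite{AI,Czumaj}. We make it nested by intersecting nearby scales and composing distant ones.

\begin{proof}[Proof of Lemma~\ref{lem.nested}]
Let $g=\lceil2\log_2q\rceil$ and $T=\ln^4n$. For each $1\le i\le L+g$, draw an infinite sequence of independent uniform centers in $B(0,2^{L+g+3})$. For $y\in B(0,2^{L+g+2})$, let $c_i(y)$ be the first center within $2^i$ of $y$. Almost surely this is defined for all such $y$.

Fix $y\in U$ and $0<\delta\le1/2$. Every value of $c_i$ on $B(y,\delta2^i)$ lies in $B(y,(1+\delta)2^i)$, and none comes later than the first center in $B(y,(1-\delta)2^i)$. So the number of values is at most a geometric variable with success probability
\[
\Big(\frac{1-\delta}{1+\delta}\Big)^q\ge e^{-3q\delta}.
\]
It exceeds $Te^{3q\delta}$ with probability at most $e^{1-T}$. Since $\ln|U|=O(\ln^2n)$, we may take a union bound over $y$, $i$ and $\delta\in\{2^{-1},\dots,2^{-g}\}$. Rounding other values of $\delta$ up to a power of two, we obtain maps $c_i$ with
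\begin{equation}\label{eq.carve}
\big|c_i\big(B(y,\delta2^i)\big)\big|\le Te^{6q\delta}\qquad\text{for all }y\in U,\ \text{all }i,\ \text{and }2^{-g}\le\delta\le1/2.
\end{equation}

On $U$, let $f_i$ be the identity for $i\le0$, and let $f_i=c_i\circ f_{i-g}$ for $i\ge1$. By induction, $\norm{f_i(y)-y}\le2^{i+1}$. For $j<L$, let $\mathcal P_j$ consist of the level sets of $(f_j,\dots,f_{j+g-1})$, and put $\mathcal P_L=\{U\}$. These partitions are nested because $f_{j+g}$ is a function of $f_j$. The cells of $\mathcal P_0$ are singletons. Property (i) follows from the displacement bound, and at level $L$ from the diameter of $U$.

Property (ii) is trivial for $j=0$ and $j=L$. Otherwise let $i=j+u$ with $0\le u<g$. The map $f_{i-g}$ sends $U\cap B(y,\kappa2^j)$ into $B(y,\delta_u2^i)$, where
\[
\delta_u=\kappa2^{-u}+2^{1-g}\in[2^{-g},1/2].
\]
By \eqref{eq.carve}, the number of cells that the ball meets is at most
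\[
\prod_{u=0}^{g-1}Te^{6q\delta_u}\le T^g\exp\big(12q\kappa+12qg2^{-g}\big).
\]
Here $qg2^{-g}\le g/q=o(1)$ and $T^g=e^{O((\ln\ln n)^2)}$, which proves (ii).
\end{proof}

\end{document}
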